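# Exact Correlation Thresholds for Multiset Model Selection from Eigenvalues and Eigenvector Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasija, Lameiro, Marrinan and Schreier showed that the eigenvalues of the composite coherence matrix count the components correlated across $P$ data sets, provided that the correlations of every component shared by $k\ge4$ data sets exceed $((k-1)/k)^2$. We determine how far this condition can be relaxed in their model of positive, transitive correlations. No rule based on the eigenvalues alone can lower their threshold by as much as $2/k^2$. If the eigenvalues greater than one are simple and the norms of the eigenvectors' subvectors are also used, the threshold drops to $(\lfloor k/2\rfloor-1)/(3\lfloor k/2\rfloor-1)<1/3$. We prove that this is the least nondecreasing sequence of thresholds for these statistics. For a common threshold $\rho<1/3$, they leave the model order ambiguous by a worst-case factor of order $1+(1-3\rho)P$. The relative error that can be tolerated in them is of order $P^{-1/2}$ for fixed $1/3<\rho<(\sqrt5-1)/2$, and is bounded away from zero for fixed $\rho>(\sqrt5-1)/2$.

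## I. Introduction

Canonical correlation analysis and its multiset extensions [1], [2] extract components that are correlated across data sets. Before these components can be interpreted, one has to decide how many there are and which data sets share each of them. With two data sets, every correlated component contributes one nonzero canonical correlation. With more data sets, one component can produce several large eigenvalues, and these can be mistaken for further components.

One approach is to test pairs of data sets and combine the results [3]. Hasija, Lameiro, Marrinan and Schreier [4] instead work with the coherence matrix $\mathbf C$ of all the data sets. They count its eigenvalues greater than one, as in the Guttman–Kaiser rule [5], [6]. They then split each associated eigenvector into one subvector per data set, and use the norms of the subvectors to locate the component. Their guarantee requires the correlations of a component shared by $k\ge4$ data sets to exceed $((k-1)/k)^2$. This threshold tends to one, and they suggest that a restriction of this kind may be unavoidable.

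We ask what *any* rule can achieve with the same statistics. We keep the model of [4], in which correlations are positive and transitive. Whenever eigenvectors are used, we also keep its assumption that the eigenvalues greater than one are simple. Our contributions are the following.

- We characterize all thresholds under which the eigenvalues determine the model order (Theorem 1). When pairs of data sets may be weakly correlated, as in [4], the threshold of [4] is within $2/k^2$ of optimal.
- We give a test on the subvector norms that recovers the whole correlation structure under thresholds smaller than $1/3$ for every $k$ (Theorem 2). These are the least nondecreasing thresholds for any rule using eigenvalues and norms (Theorem 3).
- Below the thresholds, we find the worst-case ambiguity of the model order up to absolute constants (Theorem 4).
- We show that the tolerance to errors in these statistics changes order at a second threshold, $(\sqrt5-1)/2$ (Theorem 5).

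The closest earlier work concerns a single matrix. The threshold in [4] is derived from a theorem of Charles, Farber, Johnson and Kennedy-Shaffer [7], who also exhibit nonnegative zero-diagonal matrices with many positive eigenvalues; see [8] for recent examples. Our Lemma 1 uses a standard splitting of a vector by sign. Its extremal two-cluster matrices, and the resulting value $1-2/k$ for even $k$, are familiar from distance geometry [9], [10]. A matrix with an extra large eigenvalue, however, only defeats the counting rule. To exclude every rule, we construct models of different orders whose statistics coincide. The subvector norms are analogous to the angles of a graph [11].

Section II states the problem, and Section III derives the thresholds. Section IV treats estimated statistics, and Section V gives numerical examples.

## II. Problem Formulation

Fix $P\ge4$. The data sets are
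$$\mathbf x_p=\mathbf A_p\mathbf s_p\in\mathbb R^n,\qquad p=1,\dots,P,$$
where $n$ is arbitrary and the unknown matrices $\mathbf A_p$ are invertible. Given thresholds $\boldsymbol\epsilon=(\epsilon_2,\dots,\epsilon_P)$ in $[0,1)$, we call the model *$\boldsymbol\epsilon$-admissible* if the following conditions hold.

- The signals have zero mean, $E[\mathbf s_p\mathbf s_p^T]=\mathbf I$, and $E[\mathbf s_p\mathbf s_q^T]=\operatorname{diag}(\rho_{pq}^{(1)},\dots,\rho_{pq}^{(n)})$ for $p\ne q$.
- Each component $i$ is either uncorrelated across all pairs, or is shared by a set $\mathcal K^{(i)}$ of $k\ge2$ data sets. In the latter case, $\rho_{pq}^{(i)}>\epsilon_k$ for distinct $p,q\in\mathcal K^{(i)}$, and $\rho_{pq}^{(i)}=0$ for all other pairs.

The model order $d$ is the number of shared components. If all thresholds equal $\rho$, we say *$\rho$-admissible*. The proofs in [4] treat $\epsilon_2=\epsilon_3=0$ and $\epsilon_k=((k-1)/k)^2$ for $k\ge4$.

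Let $\mathbf R$ be the covariance matrix of the concatenated data, and let $\mathbf R_D$ be its block-diagonal part. The composite coherence matrix is
$$\mathbf C=\mathbf R_D^{-1/2}\mathbf R\mathbf R_D^{-1/2}=\mathbf F\mathbf R_{ss}\mathbf F^T.$$
Here $\mathbf R_{ss}$ is the covariance matrix of the concatenated signals, and $\mathbf F$ is block diagonal with orthogonal blocks $\mathbf F_p=(\mathbf A_p\mathbf A_p^T)^{-1/2}\mathbf A_p$.

The correlation matrix of a shared component on $\mathcal K^{(i)}$ is $\mathbf I+\mathbf H^{(i)}$, where $\mathbf H^{(i)}$ is symmetric and hollow (its diagonal is zero). We call $\mathbf H^{(i)}$ a *block*. Suppose that $\mathbf H^{(i)}\mathbf v=\mu\mathbf v$, and extend $\mathbf v$ by zeros to $\mathbb R^P$. With $\mathbf e_i$ the $i$th coordinate vector, the subvectors
$$\mathbf u_p=v_p\mathbf F_p\mathbf e_i \tag{1}$$
form an eigenvector of $\mathbf C$ with eigenvalue $1+\mu$. The remaining eigenvalues of $\mathbf C$ equal one.

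The *profile* of an eigenvalue $\lambda$ of $\mathbf C$ is the nonnegative vector $\mathbf w\in\mathbb R^P$ given by
$$w_p^2=\sum_{\mathbf u}\|\mathbf u_p\|^2,$$
where the sum runs over any orthonormal basis of the eigenspace. For a simple eigenvalue, $w_p^2$ is the statistic tested in [4], and $w_p=|v_p|$ in (1). Since the $\mathbf F_p$ can be arbitrary orthogonal matrices, the subvector norms contain everything about an individual eigenvector that does not depend on the mixing.

A model is *simple* if every eigenvalue of $\mathbf C$ greater than one has multiplicity one. Each such eigenvalue then comes from one block. We call it *genuine* if it comes from the largest eigenvalue of that block, and *spurious* otherwise. There are exactly $d$ genuine eigenvalues.

A statistic *determines $d$* on a class of models if any two models in the class with the same $n$ and the same statistic have the same $d$.

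**Examples.** Take any list of hollow symmetric matrices with positive off-diagonal entries and all eigenvalues greater than $-1$, and assign each to a set of data sets. This defines a model with nonsingular covariance matrix. We compare two lists by adding uncorrelated components until they have the same $n$. It then suffices to compare the nonzero eigenvalues of the blocks and their profiles, because the values $w_p^2$ sum to $n$ over the distinct eigenvalues of $\mathbf C$.

We will often use a block with two clusters of sizes $a,b\ge2$. Let the correlation be $g$ within the first cluster, $h$ within the second, and $c$ between them. Vectors that sum to zero on one cluster and vanish on the other give the eigenvalues $-g$ and $-h$, with multiplicities $a-1$ and $b-1$. On the normalized indicators of the clusters, the block acts as
$$\begin{bmatrix}(a-1)g&c\sqrt{ab}\\ c\sqrt{ab}&(b-1)h\end{bmatrix}. \tag{2}$$

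## III. Thresholds for Identifying the Correlated Subspace

### A. Eigenvalues of $\mathbf C$

Write $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$, and define
$$D_k(\epsilon)=\sqrt{(k_2-k_1)^2+4k_1k_2\epsilon^2},\qquad \Lambda_k(\epsilon)=\frac{k-D_k(\epsilon)}2 .$$
Note that $\Lambda_k(\epsilon)\le k_1$. Also $D_k(\epsilon)\ge k\epsilon$, with equality for even $k$.

**Lemma 1.** *Let $\mathbf H$ be a block of size $k$ whose off-diagonal entries exceed $\epsilon\ge0$. Let $\mathbf v$ be an eigenvector of $\mathbf I+\mathbf H$ whose eigenvalue $\lambda>1$ is not the largest. Suppose that $\mathbf v$ has $a$ positive entries with sum $V_+$, and $b$ negative entries with sum $-V_-$. Then $a,b\ge1$, and*
$$\lambda v_p<V_+-\epsilon V_-\ \text{ if }v_p>0,\qquad \lambda|v_p|<V_--\epsilon V_+\ \text{ if }v_p<0. \tag{3}$$
*Moreover,*
$$\lambda<a-\epsilon aV_-/V_+,\qquad \lambda<b-\epsilon bV_+/V_-, \tag{4}$$
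*and $\lambda<\Lambda_k(\epsilon)$.*

*Proof.* The vector $\mathbf v$ is orthogonal to the positive Perron vector, so it has entries of both signs. All entries of $\mathbf I+\mathbf H$ lie in $(\epsilon,1]$, and so row $p$ of the eigenvalue equation gives (3). Summing over the entries of each sign gives (4).

It follows that $a,b>\lambda$ and $(1-\lambda/a)(1-\lambda/b)>\epsilon^2$. The function $t\mapsto\log(1-\lambda/t)$ is increasing and concave for $t>\lambda$. Since $a+b\le k$, we obtain
$$\lambda<k_1,\qquad (k_1-\lambda)(k_2-\lambda)-\epsilon^2k_1k_2>0 .$$
Thus $\lambda$ lies below the smaller root of this quadratic, which is $\Lambda_k(\epsilon)$. ∎

A spurious eigenvalue that equals a genuine one might still be exposed by the rest of the spectrum. The next lemma, proved in Appendix A, shows that the *entire* spectrum of an additional component can be hidden in other components.

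**Lemma 2.** *Let $k\ge4$, $j\ge2$, $0\le\epsilon<1$ and $0<r<1$ satisfy $1+(j-1)r<\Lambda_k(\epsilon)$. There are two lists, each of $j$ blocks of size $k$ with off-diagonal entries greater than $\epsilon$, with the following property. After the $j\times j$ block $r(\mathbf 1\mathbf 1^T-\mathbf I)$ is appended to the second list, the lists have the same nonzero eigenvalues, counted with multiplicity. These eigenvalues exceed $-1$, and the positive ones are distinct.*

**Theorem 1.** *The eigenvalues of $\mathbf C$ determine $d$ on the $\boldsymbol\epsilon$-admissible models if and only if*
$$\max_{2\le k\le P}\Lambda_k(\epsilon_k)\le\min_{2\le j\le P}\bigl(1+(j-1)\epsilon_j\bigr). \tag{5}$$
*The criterion is the same for the simple $\boldsymbol\epsilon$-admissible models.*

*Proof.* For a block of size $j$, the Rayleigh quotient at $\mathbf 1$ shows that the largest eigenvalue of $\mathbf I+\mathbf H$ exceeds $1+(j-1)\epsilon_j$. If (5) holds, Lemma 1 therefore shows that exactly $d$ eigenvalues of $\mathbf C$ exceed the right-hand side of (5).

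If (5) fails, there are $j,k$ and $r\in(\epsilon_j,1)$ with $1+(j-1)r<\Lambda_k(\epsilon_k)$. Since $\Lambda_k\le k_1$, we have $k\ge4$. Lemma 2 gives two simple admissible models, of orders $j$ and $j+1$, with the same eigenvalues. ∎

**Corollary 1.** *If $\epsilon_2=0$, as in [4], the eigenvalues determine $d$ if and only if, for all $4\le k\le P$,*
$$\epsilon_k\ge\alpha_k:=\begin{cases}1-2/k,&k\text{ even},\\ \sqrt{(k-3)/(k+1)},&k\text{ odd}.\end{cases}$$
*These values satisfy $0<((k-1)/k)^2-\alpha_k<2/k^2$. For a common threshold $\rho$ and even $P$, the eigenvalues determine $d$ if and only if $\rho\ge(P-2)/(P+2)$.*

*Proof.* If $\epsilon_2=0$, then (5) says that $D_k(\epsilon_k)\ge k-2$ for all $k$. This is equivalent to $\epsilon_k^2\ge(1-1/k_1)(1-1/k_2)$, which gives $\alpha_k$.

The gap to $((k-1)/k)^2$ is $1/k^2$ for even $k$. For odd $k\ge5$, we have $1-2/k+\alpha_k>1$ and
$$(1-2/k)^2-\alpha_k^2=\frac4{k^2(k+1)},$$
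so the gap is larger by less than $1/k^2$.

For a common threshold and even $P$, condition (5) reads $P(1-\rho)/2\le1+\rho$. ∎

For eigenvalues alone, a threshold that tends to one is therefore necessary. Requiring pairs to be strongly correlated as well does not change this.

### B. Eigenvectors of $\mathbf C$

In [4], the profiles are consulted only after the model order has been chosen. They can also be used to reject spurious eigenvalues. Define the nondecreasing sequence $\boldsymbol\theta$ by
$$\theta_k=\frac{\lfloor k/2\rfloor-1}{3\lfloor k/2\rfloor-1},\qquad k\ge2 .$$
Then $\theta_2=\theta_3=0$ and $\theta_k<1/3$. In particular, the thresholds of [4] imply $\boldsymbol\theta$-admissibility.

**Theorem 2.** *Consider a simple $\boldsymbol\theta$-admissible model. Let $\lambda>1$ be an eigenvalue of $\mathbf C$ with profile $\mathbf w$, and put $\mathcal S=\{p:w_p>0\}$. Then $\lambda$ is genuine if and only if*
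$$(\lambda-1)w_p>\theta_{|\mathcal S|}\sum_{q\ne p}w_q\qquad\text{for all }p\in\mathcal S. \tag{6}$$
*Thus exactly $d$ eigenvalues pass this test, and their sets $\mathcal S$ are the sets $\mathcal K^{(i)}$. For a spurious eigenvalue, the reverse strict inequality holds for some $p\in\mathcal S$.*

*Proof.* Let $\lambda$ come from the block $\mathbf H^{(i)}$, with unit eigenvector $\mathbf v$. If $\lambda$ is genuine, the Perron–Frobenius theorem lets us take $\mathbf v$ positive on $\mathcal K^{(i)}$. Then $\mathbf w=\mathbf v$ and $\mathcal S=\mathcal K^{(i)}$, and (6) follows from
$$(\lambda-1)v_p=\sum_{q\ne p}\rho_{pq}^{(i)}v_q .$$

Now let $\lambda$ be spurious, and put $\theta=\theta_{|\mathcal S|}$. Since $\mathcal S\subseteq\mathcal K^{(i)}$, the off-diagonal entries of the block exceed $\theta$. Use the notation of Lemma 1, and choose the sign of $\mathbf v$ so that $a\le b$.

Suppose that (6) holds with $\ge$ in place of $>$. Summing over the negative entries of $\mathbf v$ gives
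$$\lambda-1\ge\theta\,(b-1+bV_+/V_-).$$
Together with the first inequality in (4), this yields
$$a-1>\theta\Bigl(b-1+b\frac{V_+}{V_-}+a\frac{V_-}{V_+}\Bigr)\ge\theta\,(b-1+2\sqrt{ab})\ge\theta\,(3a-1). \tag{7}$$
Hence $\theta<\theta_{2a}$, which contradicts $2a\le|\mathcal S|$. ∎

Test (6) examines one eigenvalue at a time and ignores those below one. Nevertheless, a rule that uses all eigenvalues and all profiles jointly needs the same thresholds.

**Theorem 3.** *Let $4\le k\le P$ and $j=2\lfloor k/2\rfloor$. If $\epsilon_k<\theta_k$ and $\epsilon_j\le\theta_j$, there are two simple $\boldsymbol\epsilon$-admissible models, of orders $j$ and $j+1$, with identical eigenvalues and identical profiles.*

*Consequently, for nondecreasing $\boldsymbol\epsilon$, the eigenvalues and profiles determine $d$ on the simple $\boldsymbol\epsilon$-admissible models if and only if $\epsilon_k\ge\theta_k$ for all $k$.*

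*Proof.* Put $\theta=\theta_k=\theta_j=(j-2)/(3j-2)$. Then
$$1+(j-1)\theta=\frac{j(1-\theta)}2<\frac{j(1-\epsilon_k)}2=\Lambda_j(\epsilon_k).$$
Apply Lemma 2 with both sizes equal to $j$, threshold $\epsilon_k$, and $r$ slightly greater than $\theta$. Place all blocks on the same $j$ data sets.

The blocks built in Appendix A have two clusters of equal size and equal internal correlation. Each is therefore invariant under a transitive group of permutations, and so is the appended block. All their eigenprojections have constant diagonal. Thus every eigenvalue contributes its multiplicity divided by $j$ to each of these $j$ values $w_p^2$, and the profiles agree. This settles the case $k=j$.

Suppose that $k=j+1$. In both lists, the two-cluster blocks have row sums $x_0<\dots<x_{j-1}$, where $x_0>j\epsilon_k$. Choose $c$ with $\epsilon_k<c<\min(1,x_0/j)$. Extend each two-cluster block to one further data set, the same for all blocks, with all new correlations equal to $c$. Leave the appended block unchanged. It is admissible because $r>\epsilon_j$.

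Vectors that sum to zero on the original data sets and vanish on the new one are acted on as before. On their orthogonal complement, the extended block acts as
$$\begin{bmatrix}x_i&c\sqrt j\\ c\sqrt j&0\end{bmatrix}.$$
These matrices are the same in both lists, so the eigenvalues and profiles still agree. Their eigenvalues exceed $-1$, because $c^2j<1+x_i$. Each has one positive eigenvalue, which exceeds $x_i$ and increases strictly with $x_i$. The only other positive eigenvalue in either list is $(j-1)r<x_0$. Hence both models are simple.

For the last statement, sufficiency is Theorem 2. If a nondecreasing sequence has $\epsilon_k<\theta_k$, then $k\ge4$ and $\epsilon_j\le\epsilon_k<\theta_j$, so the construction applies. ∎

Simplicity is essential in Theorem 2. Take two models with equal eigenvalues and different orders, and replace every block by its $P$ cyclic shifts across the data sets. All profiles become constant and therefore agree. Without simplicity, the criterion for eigenvalues and profiles is thus again (5).

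The lower bounds concern the statistics of [4]. They do not apply to the full covariance matrix, for which identifiability is studied in [12]. For example, (1) shows that, in a simple model, eigenvectors from different components satisfy $\mathbf u_p^T\mathbf u_p'=0$ for every $p$. This fails for a spurious eigenvector and the genuine eigenvector of its component. Comparing the directions of subvectors therefore gets past the threshold, while their norms cannot.

### C. Ambiguity below the thresholds

The examples so far differ by only one component. To measure how large the discrepancy can be, let $\kappa_1(P,\rho)$ be the supremum of $d'/d$ over pairs of $\rho$-admissible models of orders $d,d'\ge1$ with equal eigenvalues. Define $\kappa_2(P,\rho)$ in the same way for simple models with equal eigenvalues and equal profiles.

**Theorem 4.** *For $0\le\rho<1$,*
$$\max\Bigl\{1,\Bigl\lfloor\frac{(1-\rho)P}3\Bigr\rfloor\Bigr\}\le\kappa_1(P,\rho)\le1+(1-\rho)P .$$
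*For $\rho\ge1/3$ we have $\kappa_2(P,\rho)=1$, and for $0\le\rho<1/3$,*
$$1+\frac13\Bigl\lfloor\frac{(1-3\rho)P}{16}\Bigr\rfloor\le\kappa_2(P,\rho)\le1+\frac32(1-3\rho)P .$$
*The last lower bound holds even if all eigenvalues different from one are required to be simple.*

*Proof.* For a block of size $k$, the matrix $\mathbf I+\mathbf H$ has trace $k$, and its largest eigenvalue exceeds $1+(k-1)\rho$. Its other eigenvalues are nonnegative and sum to less than $(1-\rho)P$. The number of eigenvalues of $\mathbf C$ greater than one therefore lies between $d$ and $d(1+(1-\rho)P)$. This gives the upper bound on $\kappa_1$.

For the lower bound, put $t=\lfloor2/(1-\rho)\rfloor+1\le3/(1-\rho)$ and $m=\lfloor P/t\rfloor$. We may assume that $m\ge2$. Take one component with $m$ clusters of size $t$, with correlation one within clusters and $1-2/t>\rho$ between them. Its correlation matrix has eigenvalues
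$$mt-2m+2,\qquad 2\ \ (m-1\text{ times}),\qquad 0\ \ (mt-m\text{ times}).$$
The same eigenvalues arise from one perfectly correlated component of size $mt-2m+2$ together with $m-1$ perfectly correlated pairs. Hence $\kappa_1\ge m$. Multiplying all blocks by a factor slightly below one makes both models nonsingular.

For $\rho\ge1/3$, Theorem 2 gives $\kappa_2=1$. For $\rho<1/3$, count the eigenvalues greater than one that pass (6) with $\rho$ in place of $\theta_{|\mathcal S|}$. All genuine eigenvalues pass. If a spurious one passes, the derivation of (7) gives $a>(1-\rho)/(1-3\rho)$, where $2a\le|\mathcal S|$. Summing the test over $\mathcal S$ then gives
$$\lambda>1+\rho(2a-1)\ge\frac{(1-\rho)^2}{1-3\rho}.$$
By the trace bound, a block has at most $(1-3\rho)P/(1-\rho)\le\frac32(1-3\rho)P$ such spurious eigenvalues. This proves the upper bound on $\kappa_2$. The lower bound is constructed in Appendix B. ∎

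## IV. Tests with Estimated Eigenvalues and Eigenvectors of $\mathbf C$

### A. A consistent test

Given $M$ samples, form the sample coherence matrix $\widehat{\mathbf C}$ and proceed as follows.

1. Retain the eigenvalues greater than $1+M^{-1/4}$.
2. In their profiles, set all entries below $M^{-1/4}$ to zero.
3. Report a component on $\mathcal S$ whenever $|\mathcal S|\ge2$ and (6) holds.

**Corollary 2.** *For a fixed simple $\boldsymbol\theta$-admissible model and i.i.d. samples with finite fourth moments, this procedure returns $d$ and all the sets $\mathcal K^{(i)}$ with probability tending to one as $M\to\infty$.*

*Proof.* The coherence matrix is a smooth function of the covariance matrix near $\mathbf R$, so $\|\widehat{\mathbf C}-\mathbf C\|=O(M^{-1/2})$ in probability. The same rate holds for all eigenvalues, and for the profiles of simple eigenvalues. With probability tending to one, steps 1 and 2 therefore select the correct eigenvalues and supports. The inequalities in Theorem 2 are strict in both cases, so step 3 is then correct with probability tending to one. ∎

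### B. Tolerance to estimation error

We next ask how accurate the statistics must be as $P$ grows. For an eigenvalue $\lambda>1$ of a simple model, define the *loading* $\boldsymbol\ell=\sqrt\lambda\,\mathbf w$. It encodes both statistics, since $\|\boldsymbol\ell\|^2=\lambda$.

Suppose that a rule receives the eigenvalues not exceeding one, and their profiles, exactly. For each remaining eigenvalue it receives an arbitrary vector $\hat{\boldsymbol\ell}$ with $\|\hat{\boldsymbol\ell}-\boldsymbol\ell\|\le\eta\|\boldsymbol\ell\|$. Let $\eta^*(P,\rho)$ be the supremum of those $\eta$ for which some rule always returns $d$ on the simple $\rho$-admissible models.

**Theorem 5.** *Let $\varphi=(\sqrt5-1)/2$. If $\varphi<\rho<1$, then for every $P$,*
$$\eta^*(P,\rho)\ge\frac14\Bigl(1-\sqrt{(1-\rho^2)/\rho}\Bigr)>0 .$$
*If $1/3<\rho<\varphi$, there is a constant $K_\rho$ such that, for all sufficiently large $P$,*
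$$\frac{3\rho-1}{40\sqrt P}\le\eta^*(P,\rho)\le\frac{K_\rho}{\sqrt P}.$$
*The upper bound holds even if the rule also receives all eigenvalues exactly.*

*Proof.* Let $\boldsymbol\ell$ be a genuine loading and $\boldsymbol\ell'$ a spurious loading, possibly from different models. Suppose that, for some $\sigma\in(0,1]$, all such pairs satisfy
$$\|\boldsymbol\ell-\boldsymbol\ell'\|\ge\sigma\min(\|\boldsymbol\ell\|,\|\boldsymbol\ell'\|). \tag{8}$$
If their error balls meet and $\eta<1$, the triangle inequality bounds the left-hand side by $2\eta/(1-\eta)$ times the minimum. For $\eta=\sigma/4$, this contradicts (8). A rule can then count the inputs that are compatible with some genuine loading, so $\eta^*\ge\sigma/4$.

*Lower bound for $\rho>\varphi$.* Let $\mathbf z$ be the unit Perron vector of $\mathbf I+\mathbf H$, with eigenvalue $\lambda_1$. Since all entries of this matrix lie in $(\rho,1]$,
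$$\lambda_1z_p\ge\rho\|\mathbf z\|_1,\qquad \rho\|\mathbf z\|_1^2\le\lambda_1\le\|\mathbf z\|_1^2. \tag{9}$$
Hence $\lambda_1z_p^2\ge\rho^2$, and every genuine loading satisfies $\|\boldsymbol\ell\|_1\le\|\boldsymbol\ell\|^2/\sqrt\rho$.

For a spurious eigenvalue $\lambda$ of the same block, with unit eigenvector $\mathbf v$, the spectral decomposition gives $\lambda v_p^2+\lambda_1z_p^2\le1$. Every spurious loading therefore has all entries at most $\sqrt{1-\rho^2}$. It follows that
$$\|\boldsymbol\ell-\boldsymbol\ell'\|\ge\frac{\boldsymbol\ell^T(\boldsymbol\ell-\boldsymbol\ell')}{\|\boldsymbol\ell\|}\ge\Bigl(1-\sqrt{(1-\rho^2)/\rho}\Bigr)\|\boldsymbol\ell\|,$$
which proves (8) with the required constant.

*Lower bound for $1/3<\rho<\varphi$.* Put $\gamma=3\rho-1\in(0,1)$ and $\xi=\sqrt P\,\|\boldsymbol\ell-\boldsymbol\ell'\|/\|\boldsymbol\ell'\|$. It suffices to prove that $\xi\ge\gamma/10$, so suppose otherwise. We have
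$$\|\boldsymbol\ell-\boldsymbol\ell'\|_1\le\xi\|\boldsymbol\ell'\|_1,\qquad\|\boldsymbol\ell\|\le(1+\xi)\|\boldsymbol\ell'\| .$$

Scale the spurious eigenvector so that $|v_p|=\ell'_p$ and $V_-\le V_+$, and let $\mathcal N=\{p:v_p<0\}$. For $p\in\mathcal N$, (3) gives
$$0<\|\boldsymbol\ell'\|^2\ell'_p<V_--\rho V_+\le\frac{1-\rho}2\|\boldsymbol\ell'\|_1 .$$
In particular $V_->V_+/3$, so $\sum_{p\in\mathcal N}\ell'_p>\|\boldsymbol\ell'\|_1/4$.

For each $p\in\mathcal N$, either $\ell_p=0$, or (9) gives
$$\ell_p\ge\frac{\rho\|\boldsymbol\ell\|_1}{\|\boldsymbol\ell\|^2}\ge\frac{2\rho}{1-\rho}\,\frac{1-\xi}{(1+\xi)^2}\,\ell_p'\ge(1+\gamma)(1-3\xi)\ell'_p .$$
In both cases $|\ell_p-\ell_p'|\ge(\gamma-6\xi)\ell'_p$. Summing over $\mathcal N$ yields $\xi\ge(\gamma-6\xi)/4$, that is, $\xi\ge\gamma/10$. This is a contradiction.

*Upper bound for $\rho<\varphi$.* Choose $r>\rho$ with $r+r^2<1$, and an integer $a\ge2$ with $r^2(a-1)/a>\rho^2$. Put $b=P-a$. For $x<z$ and $\delta\ge0$, let $\mathbf G(x,z,\delta)$ be the two-cluster matrix with sizes $a,b$ and correlations
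$$g=\frac x{a-1},\qquad h=\frac z{b-1},\qquad c=\sqrt{\frac{\delta(z-x+\delta)}{ab}} .$$
The matrix (2) then has eigenvalues $x-\delta$ and $z+\delta$. Its eigenvectors are the first and second coordinate vectors, respectively, rotated through an angle whose tangent has modulus $\sqrt{\delta/(z-x+\delta)}$.

Set $x=r(a-1)$, $\delta=r^2(a-1)$ and $z=b-2$. Compare the lists
$$\mathbf G(x,z,\delta),\quad \mathbf G(x+\delta,z-\delta,\delta)$$
and
$$\mathbf G(x,z,0),\quad \mathbf G(x+\delta,z-\delta,2\delta).$$
The matrix $\mathbf G(x,z,0)$ splits into two blocks, which we assign to different components. The model orders are thus two and three.

The correlations within the first cluster are $r$ or $r+r^2$. As $P\to\infty$, those within the second cluster tend to one from below. The nonzero correlations between clusters have limits at least $r\sqrt{(a-1)/a}>\rho$.

For large $P$, both lists have the four distinct positive eigenvalues $x-\delta,\ x,\ z,\ z+\delta$. Their negative eigenvalues exceed $-1$ and agree, together with their profiles. Both models are therefore simple and admissible. All blocks are nonsingular, and each data set belongs to two blocks in either model, so the profiles of the eigenvalue one of $\mathbf C$ also agree.

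The rotation angles are $O(P^{-1/2})$, with a constant depending only on $\rho$. For each positive eigenvalue, the profiles in the two models are therefore within $O(P^{-1/2})$ of the same normalized cluster indicator. At this tolerance, one input is compatible with both model orders. ∎

## V. Numerical Examples

Table I compares the three thresholds for a component shared by $k$ data sets.

| $k$ | 4 | 5 | 6 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Threshold of [4] | 0.5625 | 0.6400 | 0.6944 | 0.8100 | 1 |
| Eigenvalues, $\alpha_k$ | 0.5000 | 0.5774 | 0.6667 | 0.8000 | 1 |
| Eigenvalues and profiles, $\theta_k$ | 0.2000 | 0.2000 | 0.2500 | 0.2857 | 1/3 |

*Table I. Correlation thresholds when pairs may be weakly correlated.*

The following examples have $P=4$ and are exact. We write $(h,c)$ for a component with $\rho_{12}=\rho_{34}=h$ and all other correlations equal to $c$. Its block has eigenvalues $h+2c$, $h-2c$, $-h$, $-h$.

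i) **Equal eigenvalues.** One model has the components $(0.98,0.47)$ and $(0.96,0.50)$. Another has $(0.98,0.49)$, $(0.96,0.48)$, and a pair with correlation $0.04$. For $n=3$, both coherence matrices have the eigenvalues
$$2.96,\ 2.92,\ 1.04,\ 1,\ 1,\ 1,\ 1,\ 0.96,\ 0.04,\ 0.04,\ 0.02,\ 0.02 .$$
Test (6) rejects $1.04$ in the first model and accepts it in the second. It returns the correct orders, two and three.

ii) **Equal eigenvalues and profiles.** One model has the four components
$$(0.99,0.225),\quad(0.90,0.54),\quad(0.81,0.495),\quad(0.72,0.45).$$
Another has the five components
$$(0.99,0.495),\quad(0.90,0.45),\quad(0.81,0.405),\quad(0.72,0.36),\quad(0.18,0.18).$$
Both models are simple, and all their eigenvalues and profiles coincide. The smallest correlation, $0.18$, lies just below $\theta_4=0.2$.

## VI. Conclusion

For positive, transitive correlations, the common threshold needed to find the model order has three limiting values as the number of data sets grows. With eigenvalues alone, it tends to one. With exact subvector norms and simple eigenvalues above one, it tends to $1/3$. If those statistics must also tolerate a relative error independent of $P$, the boundary is $(\sqrt5-1)/2$. The eigenvalue condition of [4] is thus nearly optimal, while the norms that its method already computes permit a much weaker one. We have not treated correlations of mixed sign, or the order of $\eta^*$ at the two boundary values.

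## Appendix

### A. Hiding the spectrum of one component

We prove Lemma 2. Put $D=D_k(\epsilon)$, and suppose that
$$D<x+y<k-2,\qquad x-y>D,\qquad y>-1. \tag{10}$$
Let $\mathbf T(x,y)$ have clusters of sizes $k_1$ and $k_2$. Set the correlation within both clusters to $h=(x+y)/(k-2)$, and define the correlation $c>0$ between them by
$$(k_2-k_1)^2h^2+4k_1k_2c^2=(x-y)^2 .$$
By (10) and the definition of $D$, we have $\epsilon<h<1$ and $c>\epsilon$. By (2), the eigenvalues of $\mathbf T(x,y)$ are
$$x,\qquad y,\qquad-\frac{x+y}{k-2}\ \ (k-2\text{ times}),$$
and all exceed $-1$. For even $k$, every row sums to $x$.

Now set $y=(j-1)r$. The hypothesis of the lemma says that $D+y<k-2-y$. Choose $x_0$ strictly between these two numbers, and put $x_i=x_0+ir$ for $0\le i\le j-1$. The two lists are
$$\mathbf T(x_0,y),\ \mathbf T(x_1,-r),\ \dots,\ \mathbf T(x_{j-1},-r)$$
and
$$\mathbf T(x_0,0),\ \mathbf T(x_1,0),\ \dots,\ \mathbf T(x_{j-1},0).$$
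All these arguments satisfy (10).

In the first list, the sums of the two arguments are $x_{j-1},x_0,\dots,x_{j-2}$. This is a cyclic shift of the sums in the second list. Both lists therefore contain each eigenvalue $x_i$ once and each eigenvalue $-x_i/(k-2)$ a total of $k-2$ times. The first list also contains $y$ and $j-1$ copies of $-r$, which form the spectrum of the appended block $r(\mathbf 1\mathbf 1^T-\mathbf I)$. The positive eigenvalues are $y<x_0<\dots<x_{j-1}$. ∎

### B. Hiding many components in three

We prove the lower bound on $\kappa_2$ in Theorem 4. Let $N$ be the least power of four greater than $4/(1-3\rho)$. Then $16\le N\le16/(1-3\rho)$, and $N=3t+1$ with $t\ge5$ odd. Put $L=\lfloor P/N\rfloor$, which we may assume is positive. We construct models of orders $3$ and $3+L$.

*Blocks with a common eigenbasis.* Let $\mathbf 1,\mathbf h_1,\dots,\mathbf h_{3t}$ be the columns of the Sylvester–Hadamard matrix of order $N$. For $\mathbf z\in\mathbb R^{3t}$, define
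$$\mathbf W(\mathbf z)=\frac1N\sum_{m=1}^{3t}z_m(\mathbf 1\mathbf 1^T-\mathbf h_m\mathbf h_m^T).$$
This matrix is hollow. It has eigenvalue $\sum_mz_m$ on $\mathbf 1$, and eigenvalue $-z_m$ on $\mathbf h_m$. Two rows of a Hadamard matrix differ in exactly $N/2$ places, so every off-diagonal entry of $\mathbf W(\mathbf z)$ is the mean of $N/2$ entries of $\mathbf z$.

*One group of $N$ data sets.* Choose $\mathbf a\in\mathbb R^{3t}$ with entries slightly below $1/3$. Let $\mathbf f\in\mathbb R^t$ consist of the sums of its $t$ consecutive disjoint triples, and put $y=\sum_ma_m=\sum_mf_m$. Split $\mathbf a=(\mathbf a',\mathbf a'')$ after $(t+1)/2$ triples, and split $\mathbf f=(\mathbf f',\mathbf f'')$ accordingly.

Choose $\mathbf g_1,\mathbf g_2,\mathbf g_3$ with entries slightly below one, of lengths $2t-1$, $3(t-1)/2$ and $3(t+1)/2$. Writing $\mathbf 0_m$ for $m$ zeros, set
$$\begin{aligned}
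\mathbf z_1&=(-y,\mathbf f,\mathbf g_1),&\qquad \tilde{\mathbf z}_1&=(\mathbf 0_{t+1},\mathbf g_1),\\
\mathbf z_2&=(\mathbf a',\mathbf g_2),& \tilde{\mathbf z}_2&=(\mathbf 0_{t+1},\mathbf f',\mathbf g_2),\\
\mathbf z_3&=(\mathbf a'',\mathbf g_3),& \tilde{\mathbf z}_3&=(\mathbf 0_{t-1},\mathbf f'',\mathbf g_3).
\end{aligned}$$
The vectors $\mathbf z_i$ and $\tilde{\mathbf z}_i$ have length $3t$ and the same sum, which we denote by $x_i$.

Let the chosen entries tend to $1/3$ and one, respectively. Then $y\to t$ and $(x_1,x_2,x_3)\to(2t-1,2t-1,2t+1)$. In the limit, any $N/2$ entries of one of these six vectors, or of $\mathbf a$, have mean at least
$$\frac{N/2-t-1}{N/2}=\frac13-\frac4{3N}>\rho .$$
For choices sufficiently close to the limit, all seven matrices $\mathbf W$ therefore have off-diagonal entries greater than $\rho$.

*The two models.* Take $L$ disjoint groups of $N$ data sets, and make these choices separately in each group. Choose the entries of all the vectors $\mathbf a$ and $\mathbf g_i$ to be linearly independent over the rationals. Then the numbers $y$ and $x_i$, and the entries of $\mathbf a$, $\mathbf f$ and $\mathbf g_i$, are all distinct, also across groups.

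For $i=1,2,3$, the first model has a block on all $LN$ data sets. It equals $\mathbf W(\mathbf z_i)$ within each group, and it has the constant correlation $c_i=(t+i/2)/N>1/3$ between groups. The second model has three such blocks with $\tilde{\mathbf z}_i$ in place of $\mathbf z_i$. It also has one further block $\mathbf W(\mathbf a)$ on each group.

On vectors that are constant on each group, the $i$th large block acts in both models as
$$\mathbf Q_i=\operatorname{diag}\bigl(x_i^{(1)}-Nc_i,\dots,x_i^{(L)}-Nc_i\bigr)+Nc_i\mathbf 1\mathbf 1^T,$$
where superscripts index the groups. These eigenvalues and their profiles agree.

The remaining unit eigenvectors can be chosen to have entries $\pm N^{-1/2}$ on one group and zeros elsewhere. In either model, the nonzero eigenvalues of this kind on a given group are $y$ and the negatives of the entries of $\mathbf a,\mathbf f,\mathbf g_1,\mathbf g_2,\mathbf g_3$. Thus all eigenvalues and profiles of the two models agree.

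*Validity and simplicity.* The entries of the diagonal term in $\mathbf Q_i$ tend to $t-3/2$, $t-2$ and $t-1/2$ for $i=1,2,3$, respectively. Hence $\mathbf Q_i$ is positive definite. All eigenvalues of the blocks therefore exceed $-1$, and both models are admissible.

The negative eigenvalues are distinct by construction. If $L=1$, the positive eigenvalues are the distinct numbers $x_1,x_2,x_3,y$.

If $L\ge2$, each $\mathbf Q_i$ is a diagonal matrix with distinct entries plus a positive multiple of $\mathbf 1\mathbf 1^T$, so its eigenvalues are simple by strict interlacing. Its smallest $L-1$ eigenvalues tend to the corresponding limit above. Its largest eigenvalue tends to $\lim x_i+(L-1)(t+i/2)$. These six limits are distinct and differ from $t$, which is the limit of the distinct numbers $y$. For choices sufficiently close to the limit, all eigenvalues of $\mathbf C$ different from one are therefore simple. Hence $\kappa_2\ge1+L/3$, as required. ∎
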